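\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Nearest-Point Auto-encoders as Wasserstein Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-based GAN (EBGAN) scores a sample by the reconstruction error of an auto-encoder. Its standard analysis replaces the auto-encoder by an arbitrary function, which turns the objective into total variation. We determine what the reconstruction error measures when the encoder returns the best code. Suppose that the decoder can be any codebook of size $K$, that the error is Euclidean, and that $e_K$ is the best root-mean-square error of such a codebook on the data. Let $W_m$ be the Wasserstein distance between data and generator, with cost truncated at the margin $m$. The advantage of the discriminator never exceeds $W_m$. We prove that, conversely, an advantage of at most $\delta$ forces $W_m\le C\,(e_K+\delta\log(2+m/\delta))$. The constant is independent of the dimension, and neither $e_K$ nor the logarithm can be removed. This bounds the error of the averaged generator at every approximate equilibrium, with finite capacity on both sides. Weaker bounds hold for other norms and for ReLU decoders. We also show that, for measures on $n$ points of any geodesic space, distance functions taken with either sign attain the Wasserstein distance up to a factor $O(\log n)$, and that this order is optimal.
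\end{abstract}

\section{Introduction}

\subsection{Auto-encoders as energy functions}

In an energy-based model with a latent code, the code is inferred by minimizing the energy \citep{ranzato}. For an auto-encoder this gives
\begin{equation}
\label{eq:energy}
D(x)=\inf_z\|Dec(z)-x\|=d_M(x),
\end{equation}
where $M$ is the closure of the range of the decoder and $d_M$ is the distance to $M$. We call this a \emph{nearest-point} auto-encoder. Vector quantization and principal component analysis are the classical examples. Such an energy has a direct meaning: $M$ is a model of the data manifold, and $D$ says how far a sample lies from it.

These energies are rigid. A distance function has downward slope exactly one wherever it is positive, and all its local minima have height zero. It cannot be rescaled, and it cannot make one well slightly deeper than another.

\subsection{Auto-encoders as discriminators}

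\citet{zhao} proposed the reconstruction error as the discriminator of a generative adversarial network \citep{goodfellow}, and reported more stable training. They proved that the generator matches the data at a Nash equilibrium. Their proof allows every non-negative function as a discriminator, so the auto-encoder plays no part in it. In the same setting, \citet{arjovsky} showed that EBGAN minimizes total variation. They argued that this distance is unsuitable for data near a low-dimensional set, and introduced the Wasserstein GAN, whose critic ranges over Lipschitz functions.

\citet{berthelot} returned to auto-encoder discriminators. They motivated their loss by a Wasserstein distance between distributions of reconstruction errors, and stressed that it is not a distance between distributions of samples. They ended by asking whether the auto-encoder, together with their balancing rule, does the work of the Lipschitz constraint, and what latent size a dataset calls for.

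\subsection{Reconstruction error and the Wasserstein distance}

We study these questions for nearest-point auto-encoders. Distance functions are $1$-Lipschitz, so they detect no more than a Wasserstein critic does. The problem is whether they detect much less. Besides being rigid, the EBGAN discriminator has two handicaps. It can only use tests on which generated samples are reconstructed \emph{worse} than real ones, and its bottleneck is finite. We show that, for the Euclidean error, all of this costs one logarithm and one additive reconstruction error.

The paper makes the following contributions:
\begin{itemize}
\item A dimension-free comparison between the EBGAN objective and the truncated Wasserstein distance, for codebooks of size $K$ and up to the error $e_K$ (theorem~\ref{th:main}). The loss is logarithmic for the $\ell_2$ and $\ell_1$ norms, and smaller than any power for an arbitrary norm.
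\item A bound on the error of the averaged generator at any approximate equilibrium, in terms of $e_K$ and of the best generator in the class (theorem~\ref{th:eq}). The data need not have a density or belong to the class.
\item A version for ReLU decoders with a scalar code, in dimension at least two, in which the loss factor also multiplies $e_K$ (theorem~\ref{th:relu}).
\item A Kantorovich--Rubinstein duality with distance functions of either sign, valid up to a logarithm for compactly supported measures on any geodesic space (theorem~\ref{th:geo}).
\item Examples showing that the logarithm is needed already on the real line, and that $e_K$ is needed in high dimension (theorems~\ref{th:log} and~\ref{th:blur}).
\end{itemize}

\section{The Nearest-Point EBGAN Model}

We work in $\R^d$ with a norm $\|\cdot\|$. The data distribution $p$ has a finite second moment, and generated distributions $q$ have a finite first moment. The discriminator chooses a set $M$ from a family $\cM$ of non-empty closed sets and uses the energy $d_M$. A bottleneck of $\log_2K$ bits corresponds to the sets of at most $K$ points, which we call \emph{codebooks of size $K$}. The best error of such an auto-encoder on the data alone is
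\[
e_K=\inf_{c_1,\dots,c_K}\Big(\int\min_i\|x-c_i\|^2\ud p(x)\Big)^{1/2}.
\]
The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Objective functional}

For a margin $m>0$, the expected discriminator and generator losses of \citet{zhao} are
\[
V(q,M)=\int d_M\ud p+\int[m-d_M]^+\ud q,\qquad U(q,M)=\int d_M\ud q .
\]
A constant energy in $[0,m]$ would have loss $m$. We therefore define the \emph{advantage} of the discriminator as
\begin{equation}
\label{eq:adv}
\Delta(p,q)=m-\inf_{M\in\cM}V(q,M)=\sup_{M\in\cM}\Big(\int\min(d_M,m)\ud q-\int d_M\ud p\Big).
\end{equation}
Let $W$ be the Wasserstein distance with cost $\|x-y\|$, and $W_m$ the one with cost $\min(\|x-y\|,m)$. They agree when the supports lie in a set of diameter $m$. By Kantorovich--Rubinstein duality \citep{villani},
\begin{equation}
\label{eq:KR}
W_m(p,q)=\sup\Big\{\int f\ud(q-p):\ \Lip(f)\le1,\ 0\le f\le m\Big\},
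\end{equation}
and the same formula without the bounds on $f$ gives $W$.

\subsection{What the discriminator measures}
\label{sub:main}

\begin{theorem}
\label{th:main}
We always have $\Delta(p,q)\le W_m(p,q)$. Suppose that $\cM$ contains all codebooks of size $K$ and that $\Delta(p,q)\le\delta$, where $\delta>0$. Put $\eta=e_K+\delta$. Then
\begin{align*}
&\text{(a) for the $\ell_2$ norm,} & W_m(p,q)&\le C\big(e_K+\delta\log(2+m/\eta)\big);\\
&\text{(b) for the $\ell_1$ norm,} & W_m(p,q)&\le C\eta\log(2+m/\eta);\\
&\text{(c) for every norm,} & W_m(p,q)&\le C\eta\exp\big(C\sqrt{\log(2+m/\eta)}\big).
\end{align*}
\end{theorem}

In the Euclidean case, as soon as $W_m$ exceeds a fixed multiple of $e_K$, the theorem gives
\[
\frac{W_m}{C\log(2+m/W_m)}\le\Delta\le W_m .
\]
So a bottleneck that is wide enough to reconstruct the data to a given accuracy is also wide enough to test every generator to that accuracy. The objective without a hinge, $\sup_{M\in\cM}\int d_M\ud(q-p)$, is the starting point of \citet{berthelot}. It lies between $\Delta$ and $W$, so (a)--(c) apply to it too.

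The idea of the proof is to randomize the auto-encoder. We take for $M$ a randomly shifted family of nearly parallel walls, with gaps that are alternately wide and narrow. Widening the wide gaps raises the mean distance to the walls. If a test function $u$ controls the widening, then the mean energy reproduces $u$ up to a remainder. The remainder is itself a test function at a finer scale, so the argument can be iterated.

\begin{proof}
The first claim follows from equation~\ref{eq:KR} with $f=\min(d_M,m)\le d_M$. For the others we may assume $\eta<m$, because $W_m\le m$. Write $\mu=q-p$.

\emph{Test functions.} Let $\cF$ be the class of functions $u$ with $|u|\le1$ and $\Lip(u)\le2$. In case (a) we also require $u\in C^1$ and $\Lip(\nabla u)\le1$. In case (b) we also require $u\in C^1$ and $\Lip(\partial_1u)\le1$. Put
\[
\cF_\ell=\{\ell u(\cdot/\ell):u\in\cF\},\qquad N(\ell)=\sup_{u\in\cF_\ell}\int u\ud\mu .
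\]
These classes are symmetric, and $0\le N(\ell)\le2\ell$.

\emph{Random walls.} Fix a unit vector $v$ and a linear functional $x\mapsto x_1$ of norm one that equals $1$ at $v$. In cases (a) and (b) take the first basis vector and the first coordinate. For $u\in\cF$ and $0<r\le1/10$, let
\[
w_0=2r+r^2u,\qquad w_1=r-r^2u .
\]
Draw $\theta$ uniformly from $[0,6r)$, put $t_k=\theta+3rk$ for $k\in\mathbb Z$, and define
\begin{equation}
\label{eq:walls}
G_k=\{y:|y_1-t_k|<w_{k\bmod2}(y)\},\qquad M_\theta=\R^d\setminus\bigcup_kG_k,\qquad F(x)=\EE\,d_{M_\theta}(x).
\end{equation}
Lemma~\ref{lem:walls} in appendix~\ref{app:tech} shows that
\begin{equation}
\label{eq:F}
F=\frac{5r}{6}+\frac{r^2}{3}(u+E),
\end{equation}
where $E\in C\sqrt r\,\cF_{\sqrt r}$ in cases (a) and (b), and $E\in C\cF_r$ in case (c). Lemma~\ref{lem:code} replaces the walls by $K$ of their points. It shows that, if $m\ge1$, then $\int F\ud\mu\le\delta+2e_K$, and in case (a) also $\int F\ud\mu\le\delta+Cr^{-1/2}e_K^{3/2}$. We apply these facts after dividing all lengths by $\ell$, for any $\ell\le m$.

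\emph{Cases (a) and (b).} Let $B(\ell)=\delta+e_K^{3/2}\ell^{-1/2}$ in case (a), and $B(\ell)=\eta$ in case (b). Since $\mu$ has total mass zero, equation~\ref{eq:F} gives
\[
N(\ell)\le Cr^{-5/2}B(\ell)+C\sqrt r\,N(\sqrt r\,\ell)\qquad(0<\ell\le m).
\]
We have $B(\sqrt r\,\ell)\le r^{-1/4}B(\ell)$. Fix an absolute $r$ with $Cr^{1/4}\le1/2$ and iterate. The resulting series is dominated by a geometric one, and the last term tends to zero because $N(\ell)\le2\ell$. Hence
\begin{equation}
\label{eq:scale}
N(\ell)\le CB(\ell)\qquad(0<\ell\le m).
\end{equation}
Let $f$ be admissible in equation~\ref{eq:KR}. By mollifying we may assume that $f$ is smooth. Put $\ell_j=m2^{-j}$, and choose $J\ge0$ with $\eta\le\ell_J<2\eta$. By lemma~\ref{lem:smooth}, $f$ is uniformly within $\ell_J$ of a sum $u_0+\dots+u_J$ with $u_j\in3\cF_{\ell_j}$. Thus
\[
\int f\ud\mu\le4\eta+C\sum_{j=0}^JB(\ell_j).
\]
Since $J\le\log_2(m/\eta)$, this proves (b). It also proves (a), because $\sum_{j\le J}e_K^{3/2}\ell_j^{-1/2}\le Ce_K^{3/2}\eta^{-1/2}\le Ce_K$.

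\emph{Case (c).} For every $r\le1/10$ and $\ell\le m$ we have $N(\ell)\le6r^{-2}\eta+C_0N(r\ell)$, with an absolute $C_0\ge2$. After $k$ steps,
\[
W_m(p,q)\le N(m)\le C_0^k\,(6r^{-2}\eta+2r^km).
\]
Let $T=\log(2+m/\eta)$, $r=\exp(-\sqrt T)/10$ and $k=\lceil\sqrt T\rceil$. Then $r^km\le\eta$, and (c) follows.
\end{proof}

\subsection{Optimality of the equilibria}

Let $\cG$ be the set of distributions that the generator can produce, and let $\alpha=\inf_{q\in\cG}W(p,q)$ be the error of an ideal Wasserstein GAN with this generator. With finite capacity, pure Nash equilibria of GANs can fail to exist \citep{farnia}, so we use a wider notion. A random pair $(\mathbf q,\mathbf M)$ in $\cG\times\cM$ is an \emph{$\varepsilon$-equilibrium} if
\begin{align}
\EE\,V(\mathbf q,\mathbf M)&\le\EE\,V(\mathbf q,M)+\varepsilon&&\forall M\in\cM,\label{eq:nashV}\\
\EE\,U(\mathbf q,\mathbf M)&\le\EE\,U(q,\mathbf M)+\varepsilon&&\forall q\in\cG.\label{eq:nashU}
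\end{align}
This includes pure and mixed approximate Nash equilibria. It also includes a uniformly random iterate of any training run in which both players have average regret at most $\varepsilon$. We write $\bar q=\EE\,\mathbf q$ for the averaged generator.

\begin{theorem}
\label{th:eq}
At every $\varepsilon$-equilibrium, $\Delta(p,\bar q)\le\alpha+2\varepsilon$. In particular, if the norm is Euclidean and $\cM$ contains all codebooks of size $K$, then
\[
W_m(p,\bar q)\le C\Big(e_K+(\alpha+\varepsilon)\log\Big(2+\frac{m}{\alpha+\varepsilon}\Big)\Big),
\]
where the second term is zero if $\alpha+\varepsilon=0$.
\end{theorem}

\begin{proof}
Equation~\ref{eq:nashV} shows that $\EE\int d_{\mathbf M}\ud p$ is finite. Distance functions are $1$-Lipschitz, so equation~\ref{eq:nashU} gives $\EE\,U(\mathbf q,\mathbf M)\le\EE\int d_{\mathbf M}\ud p+\alpha+\varepsilon$. Using $[m-t]^+\ge m-t$, we get
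\[
\EE\,V(\mathbf q,\mathbf M)\ge m+\EE\int d_{\mathbf M}\ud p-\EE\,U(\mathbf q,\mathbf M)\ge m-\alpha-\varepsilon .
\]
Since $V$ is affine in $q$, equation~\ref{eq:nashV} now gives $V(\bar q,M)\ge m-\alpha-2\varepsilon$ for every $M\in\cM$. Apply theorem~\ref{th:main}, and let $\delta$ decrease to $\alpha+2\varepsilon$.
\end{proof}

The lower bound on $V$ in this proof is adapted from \citet{zhao}. They conclude by choosing the energy separately at each point, which an auto-encoder cannot do. Theorem~\ref{th:main} replaces that step. Note that $p$ may be the empirical distribution of a training set, in which case $e_K=0$ once $K$ reaches the sample size.

\subsection{Using ReLU decoders}

A continuous decoder has a connected range, so it cannot represent a codebook. However, a decoder with a scalar code and one hidden layer of $5K+1$ ReLU units can trace any polygonal curve with $5K$ edges. This is enough.

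\begin{theorem}
\label{th:relu}
Let $d\ge2$. Suppose that $\cM$ contains all polygonal curves with at most $5K$ edges, and that $\Delta(p,q)\le\delta$ with $\delta>0$. Then the bound in theorem~\ref{th:main}(b) holds for both the $\ell_1$ and the $\ell_2$ norm, and the bound in theorem~\ref{th:main}(c) holds for every norm.
\end{theorem}

\begin{proof}
The argument is given at the end of appendix~\ref{app:tech}.
\end{proof}

\subsection{Tests of either sign}

If a test may also reject samples for being reconstructed too well, a logarithmic loss holds for every norm, and even without a linear structure. Define
\[
Q(p,q)=\sup_M\Big|\int d_M\ud(q-p)\Big|\le W(p,q),
\]
where $M$ ranges over all non-empty closed sets.

\begin{theorem}
\label{th:geo}
Let $p,q$ be probability measures on a geodesic metric space, both supported in a compact set $S$. For every integer $L\ge0$,
\[
W(p,q)\le(8L+4)\,Q(p,q)+2^{1-L}\operatorname{diam}S .
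\]
If $S$ has $n$ points, then $W(p,q)\le(8\lceil\log_2n\rceil+4)\,Q(p,q)$.
\end{theorem}

\begin{proof}
We use two facts about geodesic spaces. First, the neighborhood $A^t=\{d_A\le t\}$ of a non-empty closed set satisfies $d_{A^t}=[d_A-t]^+$. Hence $\min(d_A,t)=d_A-d_{A^t}$. Second, if finitely many non-empty closed sets $M_i$ have disjoint complements, then $\sum_id_{M_i}=d_{\cap_iM_i}$. Indeed, a geodesic starting outside $M_i$ first meets $M_i$ at a point that belongs to all the other sets.

Let $f$ be $1$-Lipschitz on the whole space and non-constant on $S$. Choose levels $\min_Sf=a_0<\dots<a_{2^L}=\max_Sf$. For two levels $a<b$, put
\[
R_{[a,b]}=2\min\big(d_{\{f\le a\}},(b-a)/2\big).
\]
This function takes values in $[0,b-a]$. It vanishes where $f\le a$ and equals $b-a$ where $f\ge b$. So $\tilde f=a_0+\sum_iR_{[a_i,a_{i+1}]}$ lies in $[a_i,a_{i+1}]$ wherever $f$ does, and equals $f$ wherever $f$ is one of the levels. We claim that $\tilde f-a_0$ is a sum of $4L+2$ functions of the form $\pm2d_M$.

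Arrange the intervals $[a_i,a_{i+1}]$ as the leaves of a binary tree of depth $L$, each node being the union of its children. The function $R$ at the root takes two terms. Consider a node $[a,b]$ with children $[a,c]$ and $[c,b]$. Put
\[
h=(b-c)/2,\qquad A=\{f\le a\}^{(c-a)/2},\qquad B=\{f\le c\},\qquad Z=\{f\ge b\}.
\]
Then $A\subset B$, and $Z$ is at distance at least $2h$ from $B$. Therefore
\begin{align*}
R_{[a,c]}+R_{[c,b]}-R_{[a,b]}&=2\min(d_B,h)-2\min(d_A,h)\\
&=2\min(d_{B\cup Z},h)-2\min(d_{A\cup Z},h).
\end{align*}
For the second equality, both sides vanish where $d_Z<h$, and adding $Z$ changes nothing elsewhere. By the first fact, the last line is a sum of four terms $\pm2d_M$ with a fixed pattern of signs. The complement of each of these four sets lies in $\{a<f<b\}$. These regions are disjoint for the nodes of one generation. By the second fact, a whole generation therefore contributes only four terms. Summing over the $L$ generations proves the claim.

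Thus $\int\tilde f\ud(q-p)\le(8L+4)Q(p,q)$. Equally spaced levels give $|f-\tilde f|\le2^{-L}\operatorname{diam}S$ on $S$, which proves the first bound. If $|S|=n$, take $L=\lceil\log_2n\rceil$ and include all the values of $f$ on $S$ among the levels.
\end{proof}

\section{Related work}

The closest earlier results concern quantization. That the Wasserstein distance bounds the change in the error of a fixed quantizer is the mismatch inequality of \citet{gray}; see also \citet{canas}. \citet{liu} studied the converse. They proved that on $\R^d$, once the codebooks are large enough, the largest difference of quantization errors is a metric with the same topology as the Wasserstein distance. Their result is qualitative and uses differences of both signs. Theorems~\ref{th:main} and~\ref{th:geo} give quantitative, dimension-free converses for errors of order one. We know of no earlier converse with a nearly linear modulus.

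For GANs with restricted discriminators, \citet{arora} showed that a small advantage need not imply a small Wasserstein distance. \citet{bai} obtained such implications by designing the discriminator for specific generator families. In theorem~\ref{th:main} the generator is arbitrary, and the required capacity depends only on the data and the accuracy. Averaging the generators of a no-regret run was proposed by \citet{grnarova}.

Among our tools, the Euclidean smoothing is due to \citet{lasry}. Shifting a quantizer at random to make its error homogeneous is the idea of dithering \citep{ziv}. Distance functions appear with a logarithmic loss in the embedding theorem of \citet{bourgain}, where they separate pairs of points. Here they have to separate pairs of measures.

\section{Examples}

\subsection{The logarithm is necessary}

\begin{theorem}
\label{th:log}
For every $L\ge1$ there are distributions $p,q$ on the same $2^L$ points of $[-\frac12,\frac12]\subset\R$ such that, with $\delta=14\cdot3^{-L-1}$,
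\[
Q(p,q)\le\delta,\qquad W(p,q)\ge L\delta/42 .
\]
If $m=1$, $q\in\cG$ and $\cM$ contains the singletons, then $q$ is the generator of a $\delta$-equilibrium.
\end{theorem}

With $m=1$ and $K=2^L$ we have $e_K=0$, $W_m=W$ and $\Delta\le Q$. So the logarithms in theorem~\ref{th:main}(a) and (b), in theorem~\ref{th:eq} (take $p,q\in\cG$) and in theorem~\ref{th:geo} all have the right order.

\begin{proof}
Let $\epsilon_1,\dots,\epsilon_L$ be independent uniform signs, and let $p$ be the law of $\xi=\sum_j\epsilon_j3^{-j}$. Let $q$ have the positive density $1+3^{-L-1}\sum_j(-3)^j\epsilon_j$ with respect to $p$. Write $\xi^j$ for the point obtained by flipping $\epsilon_j$. For any function $f$,
\[
\int f\ud(q-p)=3^{-L-1}\Lambda(f),\qquad\Lambda(f)=\EE\sum_{j=1}^L(-1)^js_j,\qquad s_j=\frac{f(\xi)-f(\xi^j)}{\xi-\xi^j}.
\]
Two points whose signs first differ at index $j$ are at least $3^{-j}$ apart. Hence $f(\xi)=\frac13\sum_j(-1)^j\epsilon_j3^{-j}$ is $1$-Lipschitz on the support. It has $\Lambda(f)=L/3$, which gives the bound on $W$.

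Now let $f=d_M$ and $b_j=|\xi-\xi^j|=2\cdot3^{-j}$. We show that $|\Lambda(f)|\le14$. If $f(\xi)\le2b_j$, then $f(\xi)$ and $f(\xi^j)$ are both at most $3b_j$, and $|s_j|\le(f(\xi)+f(\xi^j))/b_j$. These terms contribute at most
\[
2\,\EE\sum_j\frac{f(\xi)}{b_j}\mathbf 1_{f(\xi)\le3b_j}\le2\cdot3\cdot\tfrac32=9 .
\]
For the other terms, let $I_j$ be the convex hull of the points that share their first $j-1$ signs with $\xi$. It contains $\xi^j$ and has length at most $\frac32b_j$. So it misses $M$ when $f(\xi)>2b_j$. On each component of $\R\setminus M$, the right derivative $\tau$ of $f$ is non-increasing and takes values $\pm1$. Call $I_j$ \emph{split} if it misses $M$ and $\tau$ is not constant on it.

If $I_j$ misses $M$ and is not split, then $s_j=\tau(\xi)$, and no later interval is split. If $I_j$ is split, at most one of the two disjoint candidates for $I_{j+1}$ is split. The expected number of split intervals is therefore at most $2$. So replacing $s_j$ by $\tau(\xi)$ in all the terms with $f(\xi)>2b_j$ costs at most $4$. What remains is $\tau(\xi)$ times a sum of $(-1)^j$ over consecutive indices, which has absolute value at most $1$. The total is $14$.

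Finally, let $\mathbf M$ be $\{-\frac12\}$ or $\{\frac12\}$ with equal probability. The mean energy is $\frac12$ on $[-\frac12,\frac12]$ and larger outside, so $q$ satisfies equation~\ref{eq:nashU}. Also $\EE\,V(q,\mathbf M)=1$, while $V(q,M)\ge1-\delta$ for all $M$. This is equation~\ref{eq:nashV}.
\end{proof}

\subsection{The reconstruction error is necessary}

The term $e_K$ accounts for blur. A generator can replace many distinct samples by one central point that is easier to reconstruct.

\begin{theorem}
\label{th:blur}
Let $K\ge1$ and $m\ge1$, and let $\cM$ be the family of codebooks of size $K$. In a Euclidean space of large enough dimension there are $p,q$ with $\Delta(p,q)\le0$ and $W_m(p,q)=1\ge e_K$.
\end{theorem}

\begin{proof}
Let $p$ be uniform on the $d$ standard basis vectors, and let $q$ be the point mass at $0$. Then $W_m(p,q)=1\ge e_K$. Fix a codebook $M$ and put $t=\min(d_M(0),m)$. A codeword of norm more than $m+2$ is at distance more than $m+1$ from every basis vector. Any other codeword $c$ has at most $16(m+2)^2$ coordinates above $1/4$. Its squared distance to each remaining basis vector is at least $\|c\|^2+1/2$. So, apart from at most $16K(m+2)^2$ exceptions, the basis vectors satisfy
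\[
d_M\ge\sqrt{t^2+1/2}\ge t+\big(\sqrt{m^2+1/2}-m\big).
\]
When $d$ is large in terms of $K$ and $m$, this gives $\int d_M\ud p\ge t$ for every $M$.
\end{proof}

\section{Outlook}

The identification of EBGAN with total variation comes from leaving the energy unconstrained. When the energy is the Euclidean distance to a codebook, the same loss measures the truncated Wasserstein distance, up to a logarithm and the reconstruction error. The margin sets the largest transport cost that is counted, and the bottleneck sets the resolution that is guaranteed.

Our results concern the objective and its equilibria. They do not show that gradient descent reaches an equilibrium, and the constant in theorem~\ref{th:main} is large. They also assume that the best code is found exactly. Giving the discriminator further encoders can only increase its advantage, but a feed-forward encoder that cannot perform this minimization needs a separate analysis. Finally, we do not know whether the loss in theorem~\ref{th:main}(c) can be reduced to a logarithm for every norm.

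\appendix
\section{Appendix: Technical lemmas for section~\ref{sub:main}}
\label{app:tech}

We keep the cases and the notation of the proof of theorem~\ref{th:main}. No constant $C$ below depends on $r$.

\begin{lemma}
\label{lem:smooth}
In cases (a) and (b), let $f$ be smooth and $1$-Lipschitz with $0\le f\le m$. There are $u_j\in3\cF_{\ell_j}$ such that $|f-\sum_{j=0}^Ju_j|\le\ell_J$ for every $J$.
\end{lemma}

\begin{proof}
For $t>0$ define, in cases (a) and (b) respectively,
\[
f_t(x)=\sup_z\inf_y\Big(f(y)+\frac{\|z-y\|^2}{4t}-\frac{\|x-z\|^2}{2t}\Big),\qquad
f_t(x)=\frac1{2t}\int_{-t}^tf(x+sv)\ud s .
\]
In both cases $f_t$ is $1$-Lipschitz, takes values in $[0,m]$, and satisfies $|f-f_t|\le t$. In case (a), the theorem of \citet{lasry} states that $f_t$ is $C^1$ with $\Lip(\nabla f_t)\le1/t$. In case (b), $f_t$ is smooth, and $\partial_1f_t(x)=(f(x+tv)-f(x-tv))/(2t)$ is $1/t$-Lipschitz. Take $u_0=f_m$ and $u_j=f_{\ell_j}-f_{\ell_{j-1}}$ for $j\ge1$.
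\end{proof}

\begin{lemma}
\label{lem:walls}
The sets in equation~\ref{eq:walls} satisfy $d_{M_\theta}\le3r$ and $\PP(d_{M_\theta}(x)\le s)\le s/r$ for all $x$ and $s\ge0$. The function $E$ defined by equation~\ref{eq:F} lies in $C\sqrt r\,\cF_{\sqrt r}$ in cases (a) and (b), and in $C\cF_r$ in case (c).
\end{lemma}

\begin{proof}
\emph{An exact formula.} Each $w\in\{w_0,w_1\}$ takes values in $[0.9r,2.1r]$ and is $2r^2$-Lipschitz. Since $w_0+w_1=3r$, the open cells $G_k$ are disjoint. Balls are connected, so $d_{M_\theta}(x)>s$ if and only if the closed ball of radius $s$ around $x$ lies in a single cell. The centers $t$ for which $\{y:|y_1-t|<w(y)\}$ contains this ball form an interval of length $[h(x,s)]^+$, where
\[
h(x,s)=\min_{\|z\|\le s}\big(w(x+z)+z_1\big)+\min_{\|z\|\le s}\big(w(x+z)-z_1\big).
\]
We use subscripts $0$ and $1$ for the quantities attached to $w_0$ and $w_1$. The centers of each parity form a uniformly shifted copy of $6r\mathbb Z$. Therefore
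\begin{equation}
\label{eq:exact}
\PP(d_{M_\theta}(x)>s)=\frac{[h_0(x,s)]^++[h_1(x,s)]^+}{6r},\qquad F=\frac{g_0+g_1}{6r},
\end{equation}
where $g(x)=\int_0^\infty[h(x,s)]^+\ud s$.

\emph{Every norm.} The function $w(y)\pm y_1$ is $(1+2r^2)$-Lipschitz, and it decreases at rate at least $1-2r^2$ in the direction $\mp v$. So $h(x,\cdot)$ starts at $2w(x)$ and decreases at a rate between $2(1-2r^2)$ and $2(1+2r^2)$. It has a unique zero $\sigma(x)$, and
\[
\frac{w}{1+2r^2}\le\sigma\le\frac{w}{1-2r^2}<3r,\qquad\frac{w^2}{1+2r^2}\le g\le\frac{w^2}{1-2r^2}.
\]
No cell contains a ball of radius $3r$, so $d_{M_\theta}\le3r$. Equation~\ref{eq:exact} gives $\PP(d_{M_\theta}(x)\le s)\le4(1+2r^2)s/(6r)\le s/r$.

The function $h(\cdot,s)$ is $4r^2$-Lipschitz. Hence $\Lip(\sigma)\le3r^2$ and $\Lip(g)\le12r^3$. Put $H=g-w^2$, so that $|H|\le Cr^4$ and $\Lip(H)\le Cr^3$. Since $w_0^2+w_1^2=5r^2+2r^3u+2r^4u^2$, we have
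\begin{equation}
\label{eq:E}
E=ru^2+\frac{H_0+H_1}{2r^3}.
\end{equation}
Thus $|E|\le Cr$ and $\Lip(E)\le C$. This settles case (c).

\emph{Case (a).} Let $s\le3r$. The gradient of $z\mapsto w(x+z)+z_1$ never vanishes, so every minimizer on the ball satisfies
\[
z=-s\,\frac{v+\nabla w(x+z)}{\|v+\nabla w(x+z)\|}.
\]
The map $y\mapsto y/\|y\|$ is $2$-Lipschitz on $\{\|y\|\ge1/2\}$, and $\Lip(\nabla w)\le r^2$. So minimizers $z,z'$ at points $x,x'$ satisfy $\|z-z'\|\le6r^3(\|x-x'\|+\|z-z'\|)$. The minimizer $z(x)$ is therefore unique and $1$-Lipschitz. By the envelope theorem, the minimum is differentiable in $x$ with gradient $\nabla w(x+z(x))$, which is $2r^2$-Lipschitz. The same holds for the second minimum, so $\nabla_xh(\cdot,s)$ is $4r^2$-Lipschitz. By dominated convergence,
\begin{equation}
\label{eq:grad}
\nabla g(x)=\int_0^{\sigma(x)}\nabla_xh(x,s)\ud s .
\end{equation}
It follows that $\Lip(\nabla g)\le3r\cdot4r^2+4r^2\Lip(\sigma)\le Cr^3$. Also $\Lip(\nabla(w^2))\le Cr^3$ and $\Lip(\nabla(u^2))\le10$. Equation~\ref{eq:E} gives $\Lip(\nabla E)\le C$. Taylor's formula along the gradient gives $\|\nabla E\|^2\le4\sup|E|\cdot\Lip(\nabla E)\le Cr$. The three bounds on $E$, $\nabla E$ and $\Lip(\nabla E)$ say that $E\in C\sqrt r\,\cF_{\sqrt r}$.

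\emph{Case (b).} If $\|z\|\le s$, then $\|z+sv\|\le(z_1+s)+(s-|z_1|)\le2(z_1+s)$. Since $\Lip(w)\le1/2$, the first minimum in $h$ is attained at $z=-sv$. Likewise the second is attained at $z=sv$. Thus
\[
h(x,s)=w(x-sv)+w(x+sv)-2s=2w(x)-2s+k(x,s),
\]
where $k(x,s)=\int_0^s\big(\partial_1w(x+tv)-\partial_1w(x-tv)\big)\ud t$. Equation~\ref{eq:grad} holds again and shows that $g$ is $C^1$. The function $\partial_1h(\cdot,s)$ is $2r^2$-Lipschitz, so $\Lip(\partial_1E)\le C$ by the same computation as in case (a). Moreover, $k(\cdot,s)$ is $6r^3$-Lipschitz for $s\le3r$, and
\[
\nabla H=2(\sigma-w)\nabla w+\int_0^\sigma\nabla_xk\ud s .
\]
Since $|\sigma-w|\le Cr^3$, we get $\Lip(H)\le Cr^4$ and $\Lip(E)\le Cr$. Again $E\in C\sqrt r\,\cF_{\sqrt r}$.
\end{proof}

\begin{lemma}
\label{lem:code}
Under the assumptions of theorem~\ref{th:main}, if $m\ge1$, then $\int F\ud\mu\le\delta+2e_K$. In case (a) we also have $\int F\ud\mu\le\delta+Cr^{-1/2}e_K^{3/2}$.
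\end{lemma}

\begin{proof}
Fix centers $c_1,\dots,c_K$ and a value of $\theta$, and write $M=M_\theta$. Let $y_i$ be a point of $M$ nearest to $c_i$, and let $Y=\{y_1,\dots,y_K\}\in\cM$. Since $Y\subset M$ and $d_M\le3r\le m$, we have $\min(d_Y,m)\ge d_M$. Equation~\ref{eq:adv} gives
\begin{equation}
\label{eq:Y}
\int d_M\ud q\le\delta+\int d_Y\ud p .
\end{equation}
For a point $x$, let $c=c_i$ be its nearest center, with ties broken by index. Put $y=y_i$ and $\rho=\|x-c\|$. Then $d_Y(x)\le\rho+d_M(c)\le d_M(x)+2\rho$. Insert this in equation~\ref{eq:Y}, average over $\theta$, and take the infimum over the centers. This proves the first bound.

In case (a), let $x^*=2c-x$. By the parallelogram identity,
\[
d_Y(x)+d_M(x^*)\le\|x-y\|+\|x^*-y\|\le2\sqrt{d_M(c)^2+\rho^2}\le2d_M(c)+2\rho^{3/2}d_M(c)^{-1/2}.
\]
The last step uses $\sqrt{a^2+\rho^2}-a\le\min(\rho,\rho^2/a)$. By lemma~\ref{lem:walls}, $d_M(c)>0$ almost surely and $\EE\,d_M(c)^{-1/2}\le2r^{-1/2}$. Averaging equation~\ref{eq:Y} over $\theta$ therefore gives
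\[
\int F\ud q\le\delta+\int\big(2F(c)-F(x^*)+4r^{-1/2}\rho^{3/2}\big)\ud p(x).
\]
The function $F$ is $1$-Lipschitz, and $\Lip(\nabla F)\le C$ by equation~\ref{eq:F}. Hence
\[
2F(c)-F(x^*)-F(x)\le\min(2\rho,C\rho^2)\le C\rho^{3/2}.
\]
Finally, $\int\rho^{3/2}\ud p\le(\int\rho^2\ud p)^{3/4}$, and we take the infimum over the centers.
\end{proof}

\paragraph{Proof of theorem~\ref{th:relu}.}
As before, rescale so that $\ell=1\le m$. We thicken the walls by removing only the even cells: $\widetilde M=\R^d\setminus\bigcup_{k\text{ even}}G_k$. Then $d_{\widetilde M}\le3r$, and the computation of equation~\ref{eq:exact} gives
\[
\widetilde F=\EE\,d_{\widetilde M}=\frac{g_0}{6r}=\frac{2r}3+\frac{2r^2}3\big(u+\widetilde E\big),\qquad\widetilde E=\frac{ru^2}4+\frac{H_0}{4r^3}.
\]
The estimates in the proof of lemma~\ref{lem:walls} were made for $H_0$ and $H_1$ separately, so they apply to $\widetilde E$. It remains to prove that $\int\widetilde F\ud\mu\le\delta+2e_K$.

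Fix centers $c_1,\dots,c_K$, and let $y_i\in\widetilde M$ be nearest to $c_i$. The set $\widetilde M$ is the union of the slabs $\{x:|x_1-t_k|\le w_1(x)\}$ over odd $k$. Each slab contains its central hyperplane $\{x_1=t_k\}$. Since $\Lip(w_1)<1$, the point $y_i$ is joined inside its slab, by a segment parallel to $v$, to a point $z_i$ of that hyperplane. As $d\ge2$, there is a vector $v'\ne0$ parallel to all these hyperplanes. For $T>0$, let $Y_T$ be the polygonal curve that visits
\[
z_i+Tv',\quad z_i,\quad y_i,\quad z_i,\quad z_i+Tv'\qquad\text{for }i=1,\dots,K\text{ in turn}.
\]
It has fewer than $5K$ edges and contains every $y_i$, so $d_{Y_T}\le d_{\widetilde M}+2\rho$. The only edges that may leave $\widetilde M$ join $z_i+Tv'$ to $z_{i+1}+Tv'$, and they move off to infinity with $T$. Hence $\liminf_{T\to\infty}\min(d_{Y_T},m)\ge d_{\widetilde M}$ at every point. Equation~\ref{eq:adv} and Fatou's lemma give
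\[
\int d_{\widetilde M}\ud\mu\le\delta+2\int\rho\ud p .
\]
Average over $\theta$ and take the infimum over the centers. The rest of the proof of theorem~\ref{th:main} now applies, with $B(\ell)=\eta$ for both the $\ell_1$ and the $\ell_2$ norm. \qed

\end{document}
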